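\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\FF}{\mathcal F}
\newcommand{\DD}{\mathcal D_h}

\title{A Short Proof of Approximate Controllability for Solvable
Delayed Fractional Stochastic Systems with Bounded Coefficients,
Mixed Noise and Impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a corrected form of the approximate
controllability theorem of Hakkar, Dhayal, Debbouche and Torres. The
system has Caputo order in $(1/2,1)$, an analytic solution operator,
infinite delay, non-instantaneous impulses, and both Wiener and fractional
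noise. If its drift and diffusion are bounded and Lipschitz and its linear
part is approximately controllable, then it is approximately controllable
exactly when it has a mild solution for at least one control. The proof
perturbs that solution just before the final time. It needs no
compactness, controllability Gramian or martingale representation. Two
examples show that neither boundedness nor solvability follows from the
original hypotheses, and that neither can be omitted.
\end{abstract}

\section{Introduction}

Fractional evolution equations describe systems with memory, and
fractional Brownian motion supplies noise with long-range dependence.
Non-instantaneous impulses, introduced by Hern\'andez and O'Regan
\cite{HO}, suspend the evolution during prescribed time intervals. For a
controlled system with these features, approximate controllability means
that the reachable final states are dense.

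Hakkar, Dhayal, Debbouche and Torres \cite{HDDT} studied this property for
\begin{equation}\label{sys}
\begin{cases}
{}^cD_t^q z=Pz+Au+F(t,z_t)+G(t,z_t)\dfrac{dW}{dt}
   +\sigma(t)\dfrac{dB^H}{dt},
   & t\in(s_i,t_{i+1}],\ 0\le i\le m,\\[1ex]
z(t)=K_i(t,z_t), & t\in(t_i,s_i],\ 1\le i\le m,\\
z(t)=\phi(t), & t\le0.
\end{cases}
\end{equation}
Here $q,H\in(1/2,1)$, $0=s_0<t_1<s_1<\dots<s_m<t_{m+1}=T$, and
$z_t(\theta)=z(t+\theta)$ for $\theta\le0$. The state $z$ and the control
$u$ take values in separable Hilbert spaces $Z$ and $U$, and
$A\in L(U,Z)$.

Their main result \cite[Theorem 4]{HDDT} assumes nine hypotheses
(H1)--(H9) and approximate controllability [AC] of the linear part. The
argument builds a feedback control from a regularized Gramian, and then
uses Krasnoselskii's theorem, the Arzel\`a--Ascoli theorem and weakly
convergent subsequences.

That theorem is false as printed, and two corrections are needed. First,
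uniform boundedness of $F$ and $G$ appears among its conclusions, although
its proof uses it as a hypothesis. Second, its proof starts from a mild
solution, and (H1)--(H9) do not guarantee that one exists. We prove the
following statement (Theorem~\ref{main}).

\begin{quote}
\emph{Assume} (H1)--(H4) \emph{and} [AC]\emph{, and let $F$ and $G$ be
uniformly bounded. Then \eqref{sys} is approximately controllable if and
only if it has a mild solution for at least one control.}
\end{quote}

Once boundedness is read as a hypothesis, this gives the conclusion of
\cite[Theorem 4]{HDDT} in every case in which it is true, without using
(H5)--(H9). We also prove solvability when the impulse maps are
contractive and preserve piecewise continuity and adaptedness, which is
the setting of \cite[Theorem 1]{HDDT}.

The idea of steering only on a short final interval, where a bounded
nonlinearity has little effect, comes from Bashirov and Ghahramanlou
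\cite{BG1,BG2}. The closest argument we know is that of Leiva et al.\
\cite{LZ} for a deterministic heat equation with delay and
non-instantaneous impulses. They assume well-posedness, restart the linear
system by the semigroup law, and steer it with a regularized Gramian.
Equation \eqref{sys} has no semigroup law. We instead subtract two
solutions that agree until shortly before $T$. The memory, the impulses
and the fractional noise cancel, and one orthogonality argument supplies
the control. That argument draws on two known ideas: the link between
stochastic controllability and deterministic controllability on all short
intervals (Mahmudov \cite{M}), and duality combined with analyticity in
time (see Fujishiro and Yamamoto \cite{FY}). No controllability result
from these papers, and no result of \cite{HDDT}, is used below.

Section~\ref{s2} fixes the setting. Section~\ref{s3} treats continuation
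and existence of solutions, and Section~\ref{s4} proves the main theorem.
Section~\ref{s5} shows that both corrections are needed, and
Section~\ref{s6} concludes.

\section{Preliminaries}\label{s2}

Let $W$ be a $Q_1$-Wiener process and $B^H$ a $Q_2$-fractional Brownian
motion in separable Hilbert spaces, with $Q_1,Q_2$ of trace class. Let
$(\FF_t)$ be the filtration generated by both processes and the null sets.
As usual, $W$ is taken to be a Wiener process for this filtration. Put
$\LL_t=L^2(\Omega,\FF_t;Z)$ and $\|\xi\|_2=(\E\|\xi\|^2)^{1/2}$.
Stochastic integrands are measured in the corresponding
$Q_j$-Hilbert--Schmidt norms.

Both noises are continuous, so $\bigcup_{\tau<T}\FF_\tau$ generates
$\FF_T$. By martingale convergence,
\begin{equation}\label{mart}
\lim_{\tau\uparrow T}\big\|\zeta-\E[\zeta\mid\FF_\tau]\big\|_2=0
\qquad(\zeta\in\LL_T).
\end{equation}
For square integrable integrands, with $\Upsilon$ progressively measurable
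and $\Psi$ deterministic, we have It\^o's isometry and its standard
fractional counterpart (see \cite{BH}):
\begin{equation}\label{ito}
\Big\|\int_0^T\Upsilon\,dW\Big\|_2^2=\int_0^T\|\Upsilon(r)\|_2^2\,dr,
\qquad
\Big\|\int_0^T\Psi\,dB^H\Big\|_2^2
 \le 2HT^{2H-1}\int_0^T\|\Psi(r)\|^2\,dr .
\end{equation}

Let $h>0$ be continuous on $(-\infty,0]$, with
$\varpi=\int_{-\infty}^0h<\infty$. The phase space $\DD$ consists of the
measurable, locally bounded maps $\psi:(-\infty,0]\to\LL_T$ for which
\[
\|\psi\|_h=\int_{-\infty}^0h(r)\sup_{r\le\theta\le0}\|\psi(\theta)\|_2\,dr
<\infty .
\]
The initial datum $\phi\in\DD$ is $\FF_0$-measurable and satisfies
$\phi(0)=0$. (In \cite{HDDT} this normalization is written into $\DD$. It
can only be meant for $\phi$, since $z_t(0)=z(t)$.) If $y=z$ on
$(-\infty,a]$ and $t>a$, the definition of the norm gives
\begin{equation}\label{hist}
\|y_t-z_t\|_h\le\varpi\sup_{a<r\le t}\|y(r)-z(r)\|_2 .
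\end{equation}

\begin{definition}
A \emph{trajectory} on $(-\infty,b]$, $0\le b\le T$, is an adapted process
that equals $\phi$ on $(-\infty,0]$ and is mean-square continuous on
$[0,b]$, except possibly at the points $t_i<b$, $1\le i\le m$. At these
points it is left continuous and has a right limit. A \emph{control} is a
progressively measurable $U$-valued process $u$ with
$\E\int_0^T\|u\|^2dt<\infty$.
\end{definition}

The maps $F,G,K_i$ take deterministic or square integrable random values.
So that the integrals in \eqref{sys} make sense, it is understood that
$F(t,z_t)$ and $G(t,z_t)$ are progressively measurable along every
trajectory.

Finally, suppose that $P$ generates an analytic solution operator of order
$q$; this class is written $\mathcal P^q(\theta_0,\omega_0)$ in
\cite{HDDT}. By \cite[Chapter 2]{B}, there are $\omega>0$ and
$\vartheta\in(\pi/2,\pi)$ such that $(\lambda^q-P)^{-1}$ exists and is
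$O(|\lambda|^{-q})$ on the sector $|\arg(\lambda-\omega)|\le\vartheta$.
With $\gamma$ the boundary of this sector, the solution operators are
\[
T_q(t)=\frac1{2\pi i}\int_\gamma e^{\lambda t}\lambda^{q-1}
   (\lambda^q-P)^{-1}d\lambda,\qquad
S_q(t)=\frac1{2\pi i}\int_\gamma e^{\lambda t}(\lambda^q-P)^{-1}d\lambda ,
\]
and $T_q$ is strongly continuous on $[0,\infty)$ with $T_q(0)=I$. The
second integral converges in operator norm, locally uniformly for complex
$t\ne0$ with $|\arg t|<\vartheta-\pi/2$. Hence \emph{$S_q$ is real
analytic on $(0,\infty)$}.

\section{Solvability Results}\label{s3}

We use the first four hypotheses of \cite{HDDT}, together with
boundedness. All bounds are uniform in $t\in(0,T]$ and
$\psi,\psi'\in\DD$.
\begin{itemize}
\item[(H1)] $P$ generates an analytic solution operator of order $q$, with
$\|T_q(t)\|\le M_1$ and $\|S_q(t)\|\le M_2t^{q-1}$.
\item[(H2)] $\|F(t,\psi)-F(t,\psi')\|_2^2\le N_F\|\psi-\psi'\|_h^2$.
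\item[(H3)] $\sigma$ is deterministic and measurable, and
$\|\sigma(t)\|^2\le\Lambda_\sigma$.
\item[(H4)] $\|G(t,\psi)-G(t,\psi')\|_2^2\le N_G\|\psi-\psi'\|_h^2$.
\item[(B)] $\|F(t,\psi)\|_2\le C$ and $\|G(t,\psi)\|_2\le C$.
\end{itemize}
None of these constants has to be small. Since $q>1/2$, the function
$\|S_q(\cdot)\|$ belongs to $L^2(0,T)$.

\begin{definition}
A trajectory $z$ on $(-\infty,b]$ is a \emph{mild solution} for the
control $u$ if the following hold for $t\le b$. On each $(t_i,s_i]$ we
have $z(t)=K_i(t,z_t)$, and on each $[s_i,t_{i+1}]$ we have
\begin{equation}\label{mild}
\begin{aligned}
z(t)={}&T_q(t-s_i)z(s_i)+\int_{s_i}^tS_q(t-r)\big[Au(r)+F(r,z_r)\big]dr\\
&+\int_{s_i}^tS_q(t-r)G(r,z_r)\,dW(r)
 +\int_{s_i}^tS_q(t-r)\sigma(r)\,dB^H(r).
\end{aligned}
\end{equation}
When $b$ is not mentioned, $b=T$.
\end{definition}

These are the formulas of \cite{HDDT}, because $z(s_0)=0$ and
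$z(s_i)=K_i(s_i,z_{s_i})$ for $i\ge1$. The next lemma is the usual Picard
argument with an exponential weight.

\begin{lemma}\label{cont}
Assume {\rm(H1)--(H4)} and {\rm(B)}. Let $u$ be a control and
$s_i\le a<t_{i+1}$. Every mild solution on $(-\infty,a]$ extends uniquely
to a mild solution on $(-\infty,t_{i+1}]$.
\end{lemma}

\begin{proof}
The trajectories on $(-\infty,t_{i+1}]$ that extend the given solution
form a nonempty complete metric space $X$ under
\[
d(y,y')=\sup_{a\le t\le t_{i+1}}e^{-\lambda t}\|y(t)-y'(t)\|_2,
\qquad\lambda>0.
\]
For $y\in X$, let $\Phi y$ equal $y$ on $(-\infty,a]$, and let it equal
the right side of \eqref{mild}, evaluated along $y$, on $[a,t_{i+1}]$. The
two formulas agree at $a$, and $\Phi y$ is adapted.

To check continuity, put $S_q=0$ outside $(0,T]$. By Cauchy--Schwarz and
\eqref{ito}, the increment between $t$ and $t'$ of each integral in
\eqref{mild} has $\|\cdot\|_2$-norm at most a constant times
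$\big(\int_{\mathbb R}\|S_q(t-r)-S_q(t'-r)\|^2dr\big)^{1/2}$. This tends
to $0$ as $t'\to t$, by continuity of translation in $L^2$. Thus $\Phi$
maps $X$ into $X$.

By \eqref{hist}, $\|y_r-y'_r\|_h\le\varpi e^{\lambda r}d(y,y')$. Hence
\[
d(\Phi y,\Phi y')\le\varpi M_2
\Big[\sqrt{N_F}\int_0^Tr^{q-1}e^{-\lambda r}dr
+\Big(N_G\int_0^Tr^{2q-2}e^{-2\lambda r}dr\Big)^{1/2}\Big]d(y,y').
\]
The bracket tends to $0$ as $\lambda\to\infty$, so $\Phi$ is a contraction
for large $\lambda$. Its fixed point is the required extension.
\end{proof}

The following criterion is not needed for the equivalence in
Theorem~\ref{main}. It gives a way to check solvability.

\begin{theorem}\label{exist}
Assume {\rm(H1)--(H4)} and {\rm(B)}. Suppose that, for $1\le i\le m$,
\begin{equation}\label{K}
\|K_i(t,\psi)-K_i(t,\psi')\|_2^2\le L_{K_i}\|\psi-\psi'\|_h^2
\end{equation}
with $\varpi^2L_{K_i}<1$. Suppose also that, along every trajectory,
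$t\mapsto K_i(t,z_t)$ is adapted and mean-square continuous on
$(t_i,s_i]$, with a right limit at $t_i$. Then \eqref{sys} has a unique
mild solution for every control.
\end{theorem}

\begin{proof}
Start from $\phi$ and proceed interval by interval. Lemma~\ref{cont}
extends the solution across each $(s_i,t_{i+1}]$. To cross $(t_i,s_i]$,
consider the trajectories on $(-\infty,s_i]$ that extend the solution
already built, with the supremum metric on $(t_i,s_i]$. Replacing $y(t)$
by $K_i(t,y_t)$ on that interval maps this complete space into itself. By
\eqref{hist}, this map is a contraction with constant
$\varpi\sqrt{L_{K_i}}$.
\end{proof}

\section{Approximate Controllability}\label{s4}

\begin{definition}
System \eqref{sys} is \emph{approximately controllable} on $[0,T]$ if the
values $z(T)$ of its mild solutions, over all controls, are dense in
$\LL_T$.
\end{definition}

For the linear part we assume only deterministic approximate
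controllability on $[0,T]$.
\begin{itemize}
\item[{[AC]}] The vectors $\int_0^TS_q(T-r)Aw(r)\,dr$, with
$w\in L^2(0,T;U)$, are dense in $Z$.
\end{itemize}
The version with random controls and density in $\LL_T$ implies this one,
by taking expectations.

For $0\le\tau<T$, let $V_\tau=L^2\big(\tau,T;L^2(\Omega,\FF_\tau;U)\big)$.
Its elements, extended by zero on $[0,\tau]$, are controls. Define
\[
L_\tau:V_\tau\to\LL_\tau,\qquad L_\tau v=\int_\tau^TS_q(T-r)Av(r)\,dr .
\]

\begin{lemma}\label{dense}
Under {\rm(H1)} and {\rm[AC]}, the range of $L_\tau$ is dense in
$\LL_\tau$.
\end{lemma}

\begin{proof}
Let $\eta\in\LL_\tau$ be orthogonal to the range. The function
$v(r)=A^*S_q(T-r)^*\eta$ belongs to $V_\tau$, so
\[
0=\E\langle L_\tau v,\eta\rangle
 =\E\int_0^{T-\tau}\|A^*S_q(t)^*\eta\|^2dt .
\]
Almost surely, the real analytic function $t\mapsto A^*S_q(t)^*\eta$
therefore vanishes on $(0,T-\tau)$, and hence on $(0,T]$. So, almost
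surely, $\eta$ is orthogonal to all the vectors in [AC], and $\eta=0$.
\end{proof}

\begin{theorem}\label{main}
Assume {\rm(H1)--(H4)}, {\rm(B)} and {\rm[AC]}. Then \eqref{sys} is
approximately controllable on $[0,T]$ if and only if it has a mild
solution for at least one control. In particular, it is approximately
controllable if the maps $K_i$ are as in Theorem~\ref{exist}.
\end{theorem}

\begin{proof}
A dense set is nonempty, so solvability is necessary.

Conversely, let $z$ be a mild solution for a control $u$. Fix a target
$\xi\in\LL_T$ and put $\zeta=\xi-z(T)$. Let $\tau\in(s_m,T)$ and
$\delta=T-\tau$. By Lemma~\ref{dense}, there is $v\in V_\tau$ with
\[
\big\|L_\tau v-\E[\zeta\mid\FF_\tau]\big\|_2\le\delta .
\]
Since $v=0$ on $[0,\tau]$, the restriction of $z$ to $(-\infty,\tau]$ is a
mild solution for $u+v$. Lemma~\ref{cont} extends it to a mild solution
$y$ for $u+v$ on $(-\infty,T]$. Subtracting the formulas \eqref{mild} for
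$y(T)$ and $z(T)$ leaves
\[
\begin{aligned}
y(T)-z(T)-L_\tau v={}&\int_\tau^TS_q(T-r)\big[F(r,y_r)-F(r,z_r)\big]dr\\
&+\int_\tau^TS_q(T-r)\big[G(r,y_r)-G(r,z_r)\big]dW(r).
\end{aligned}
\]
By (B), both brackets have $\|\cdot\|_2$-norm at most $2C$, however large
$v$ is. Hence (H1) and \eqref{ito} give
\[
\|y(T)-\xi\|_2\le\big\|\zeta-\E[\zeta\mid\FF_\tau]\big\|_2+\delta
+2CM_2\Big(\frac{\delta^q}{q}+\frac{\delta^{q-1/2}}{\sqrt{2q-1}}\Big).
\]
The right side tends to $0$ as $\tau\uparrow T$, by \eqref{mart} and
$q>1/2$.
\end{proof}

\section{Examples}\label{s5}

This section serves only to justify the two corrections. The remaining
hypotheses of \cite{HDDT} are as follows.
\begin{itemize}
\item (H5) is the Lipschitz condition \eqref{K}, with arbitrary constants
$L_{K_i}$.
\item (H6), (H7) and (H9)(i) require $F$, $G$ and $K_i$ to be continuous,
with mean squares at most $\xi_1(t)\|\psi\|_h^2$, $\xi_2(t)\|\psi\|_h^2$
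and $\upsilon_i\|\psi\|_h^2$, respectively. Here $\xi_1,\xi_2$ are
positive continuous functions.
\item (H9)(ii) requires the functions $t\mapsto K_i(t,y_t)$ to be
equicontinuous on $(t_i,s_i]$ as $y$ ranges over a fixed ball of
trajectories.
\item (H8) is a smallness condition. It holds whenever
$N_F,N_G,\sup\xi_1,\sup\xi_2,\Lambda_\sigma$ and the $\upsilon_i$ are
small enough in terms of $M_1,M_2,q,H,h,\phi$, the partition and that
ball. It does not involve $L_{K_i}$.
\end{itemize}

In both examples $m=1$, $(t_1,s_1,T)=(1,2,3)$, $h(\theta)=e^\theta$,
$G=0$ and $\sigma=0$. The operator $P$ is bounded, so (H1) holds, and
$\varepsilon\in(0,1)$ is small. We write
$g_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$. The choice of $h$ gives
\begin{equation}\label{eval}
\|\E\psi(\theta)\|\le e^{-\theta}\|\psi\|_h\qquad(\theta\le0).
\end{equation}

\begin{example}[Boundedness cannot be omitted]
Take $Z=\mathbb R^2$, $U=\mathbb R$, $\phi=0$, $K_1=0$, and
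\[
Px=(0,\varepsilon x_1),\qquad Au=(u,0),\qquad F(t,\psi)=-P\,\E\psi(0).
\]
Since $P^2=0$, we have $T_q=I+g_{q+1}P$ and $S_q=g_qI+g_{2q}P$. The
function $A^*S_q(t)^*x=g_q(t)x_1+\varepsilon g_{2q}(t)x_2$ vanishes
identically only for $x=0$, so [AC] holds. The constants $M_1,M_2$ can be
chosen independently of $\varepsilon$, and \eqref{eval} allows
$N_F=\xi_1=\varepsilon^2$. Thus (H1)--(H9) hold for small $\varepsilon$.
Also, $z=0$ is a mild solution for $u=0$.

Now let $z=(z^{(1)},z^{(2)})$ be any mild solution, and let $*$ denote
convolution starting at time $2$. On $[2,3]$, formula \eqref{mild} and the
identity $g_q*g_q=g_{2q}$ for ordinary convolution give
\[
z^{(1)}=g_q*u,\qquad
\E z^{(2)}=\varepsilon\,g_{2q}*\E u-\varepsilon\,g_q*\E z^{(1)}=0 .
\]
So the system is not approximately controllable, and $F$ is unbounded.
Both printed conclusions of \cite[Theorem 4]{HDDT} fail.
\end{example}

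\begin{example}[Solvability cannot be omitted]
Take $Z=U=\ell^2$, $P=0$, $A=I$ and $F=0$. Then (B) and [AC] hold. Let $w$
be the first basis vector, $\Sigma$ the right shift, and
$\phi(\theta)=\min\{1,-\theta\}\,w$. We use a variant of Kakutani's map
without fixed points \cite{K}:
\[
N(x)=(1-2\|x\|)_+\,w+\frac{2\Sigma x}{\max\{1,2\|x\|\}} .
\]
The two terms are orthogonal and $2$-Lipschitz, and their norms sum to
$1$. Hence $N$ is $4$-Lipschitz and $2^{-1/2}\le\|N(x)\|\le1$.

\emph{No sequence satisfies $x_n=N(x_{n+1})$ for all $n\ge1$.} Indeed, all
its terms would have norm greater than $1/2$, so that
$x_n=\Sigma x_{n+1}/\|x_{n+1}\|$. Then $x_1$ would lie in the range of
every power of $\Sigma$, which forces $x_1=0$, a contradiction.

Partition $(1,2]$ into the intervals $I_n=(1+2^{-n},1+2^{1-n}]$, $n\ge1$.
For $t\in I_n$, let $b(t)$ be the distance from $t$ to the endpoints of
$I_n$. Then $b\le2^{-n-1}$ on $I_n$ and $\int_{I_n}b=4^{-n-1}$. Put
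$K_1=0$ for $t\notin(1,2]$, and for $t\in I_n$ put
\[
K_1(t,\psi)=\varepsilon\,b(t)\,
\min\Big\{1,\Big\|\int_{-2}^{-1}\E\psi(r-t)\,dr\Big\|\Big\}\,
N\Big(\frac{4^{n+2}}{\varepsilon}\int_{I_{n+1}}\E\psi(r-t)\,dr\Big).
\]

Only the values of $\psi$ on $[-4,0]$ occur. By \eqref{eval},
$\|K_1(t,\psi)\|\le\varepsilon e^4\|\psi\|_h$, and $K_1(t,\cdot)$ has
Lipschitz constant at most
\[
\varepsilon2^{-n-1}\big(e^4+4\varepsilon^{-1}4^{n+2}2^{-n-1}e^4\big)
\le17e^4 .
\]
For fixed $\psi$, the map $K_1(\cdot,\psi)$ is continuous inside each
$I_n$. It is continuous at their endpoints and at $1$ because
$\|K_1\|\le\varepsilon b$. Hence $K_1$ is jointly continuous. Along any
trajectory $y$, with any initial history, we have
$K_1(t,y_t)=\varepsilon b(t)a_n$ on $I_n$, where $a_n$ does not depend on
$t$ and $\|a_n\|\le1$. These functions of $t$ are all
$\varepsilon$-Lipschitz. Thus (H1)--(H9) hold for small $\varepsilon$.

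Suppose that $z$ is a mild solution for some control, and set
$x_n=\varepsilon^{-1}4^{n+1}\int_{I_n}\E z(r)\,dr$. Since
$\int_{-2}^{-1}\phi=w$, the impulse equation reads
$z(t)=\varepsilon b(t)N(x_{n+1})$ on $I_n$. Integrating over $I_n$ gives
$x_n=N(x_{n+1})$ for all $n$, which is impossible. The reachable set is
therefore empty.

This example also contradicts the existence statements
\cite[Theorems 2 and 3]{HDDT}. The argument there applies Ascoli's theorem
without pointwise relative compactness.
\end{example}

\section{Conclusions}\label{s6}

Under (H1)--(H4), (B) and [AC], the reachable set of \eqref{sys} is either
empty or dense. The proof consists of a standard contraction, an
orthogonality argument and the subtraction of two solutions. The impulses
matter only for the existence of one solution, and Theorem~\ref{exist}
gives a sufficient condition for that.

Unbounded coefficients, including the linear ones in the heat equation
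example of \cite{HDDT}, are not covered. Example~1 shows that a general
result for them needs assumptions beyond (H1)--(H9) and [AC].

\end{document}
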